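\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\EE}{\mathbb E}
\newcommand{\ANC}{\mathrm{ANC}}
\newcommand{\cG}{\mathcal G}

\title[Star moments by double counting]{Star moments of the regular directed tree\\ by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the formula of Dadoun and Santos which expresses the star moments of the $d$-regular directed tree as a sum over alternating non-crossing partitions with signed Catalan weights. A closed path in a tree crosses its first arc equally often in the two directions. Marking one crossing turns this fact into a quadratic equation, whose solution yields the formula. We also include self-contained proofs that the star moments of the tree are, for fixed~$d$, the limits of those of $d$-regular digraphs with few short cycles and, in expectation, of those of uniform $d$-regular digraphs.
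\end{abstract}

\maketitle

\section{Introduction}

The method of moments turns questions about eigenvalues into questions about closed paths. It led Wigner~\cite{Wigner} to the semicircle law, and McKay~\cite{McKay} to the limiting spectrum of large random regular graphs, whose moments count closed paths in the regular tree studied by Kesten~\cite{Kesten}. The adjacency matrix~$A$ of a directed graph need not commute with its adjoint~$A^*$, so one considers all products of these two matrices. Their normalized traces, the \emph{star moments}, count closed paths which follow or oppose the arcs in a prescribed order. Dadoun and Santos~\cite{DS} carried out McKay's programme in this setting, their main result being a formula for the star moments of the limiting tree. The purpose of this note is to give a simpler proof of that formula.

Fix $d\ge2$ throughout, and put $[n]:=\{1,\ldots,n\}$ and $\Sigma:=\{1,*\}$. A digraph is \emph{$d$-regular} if $d$ arcs leave and $d$ arcs enter each vertex. Loops and parallel arcs are allowed, unless the digraph is called \emph{simple}. A \emph{step} traverses an arc either forwards (type~$1$) or backwards (type~$*$). For $w=w_1\cdots w_k\in\Sigma^k$, a \emph{$w$-path} consists of a starting vertex and $k$ successive steps of types $w_1,\ldots,w_k$; it may repeat vertices and arcs. With $A^w:=A^{w_1}\cdots A^{w_k}$, the entry $A^w(v,v')$ is the number of $w$-paths from~$v$ to~$v'$.

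The \emph{$d$-regular directed tree}~$T_d$ has as vertices the elements of the free group on $e_1,\ldots,e_d$, with an arc from $v$ to~$ve_i$ for all $v$ and~$i$. Its root~$o$ is the identity, and its star moments are
\[
  M_d(w):=\#\{\text{$w$-paths from $o$ to $o$ in $T_d$}\}.
\]
By left multiplication, any other vertex could replace~$o$ here.

We state the three theorems of~\cite{DS}, the first two with the error terms that the proofs below provide. For $n>d$, let $G_{d,n}$ be uniformly distributed among the simple $d$-regular digraphs on~$[n]$, and let $A_{d,n}$ be its adjacency matrix.

\begin{theorem}[Star moments of uniform regular digraphs]\label{thm:uniform}
For fixed $k\ge0$ and $w\in\Sigma^k$, as $n\to\infty$,
\[
  \frac1n\EE\Tr A_{d,n}^w=M_d(w)+O_{d,k}\Bigl(\frac1n\Bigr).
\]
\end{theorem}

This follows from a deterministic estimate. Call a non-empty closed path a \emph{cycle} if its arcs are distinct, whatever the types of its steps. Let $c_j(G)$ be the number of cycles of length~$j$ in~$G$, divided by~$2j$ to discount the starting point and the direction of travel. Write $|G|$ for the number of vertices.

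\begin{theorem}[Star moments of regular digraphs with few short cycles]\label{thm:deterministic}
Let $G$ be a finite $d$-regular digraph with adjacency matrix~$A$. For all $k\ge0$ and $w\in\Sigma^k$,
\begin{equation}\label{eq:bound}
  0\le\frac1{|G|}\Tr A^w-M_d(w)\le(2d^2)^k\sum_{j=1}^k\frac{j\,c_j(G)}{|G|}.
\end{equation}
In particular, $\Tr A^w/|G|\to M_d(w)$ along any sequence of such digraphs in which $c_j(G)/|G|\to0$ for each $j\in[k]$.
\end{theorem}

We come to the main theorem. A partition of~$[k]$ is \emph{non-crossing} if there are no $a<b<a'<b'$ with $a,a'$ in one block and $b,b'$ in another. For $w\in\Sigma^k$, let $\ANC(w)$ be the set of non-crossing partitions of~$[k]$ which are \emph{alternating}: along each block, the letters of~$w$ spell $(1{*})^m$ or $({*}1)^m$ for some $m\ge1$. For the empty word, this set consists of the empty partition. Let $C_m:=\frac1{m+1}\binom{2m}m$ be the Catalan numbers.

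\begin{theorem}[Star moments of the tree]\label{thm:formula}
For all $k\ge0$ and $w\in\Sigma^k$,
\begin{equation}\label{eq:formula}
  M_d(w)=\sum_{\pi\in\ANC(w)}d^{|\pi|}\prod_{V\in\pi}(-1)^{\frac{|V|}2-1}\,C_{\frac{|V|}2-1}.
\end{equation}
\end{theorem}

Two proofs are given in~\cite{DS}. The first attaches to each closed path a non-crossing pairing, its skeleton, and describes the paths with a given skeleton through a relation of ``bad pairs''. It then applies inclusion--exclusion, merges blocks along bad pairs, and counts the fibres of the merging map. The second rests on two theorems of free probability: the vanishing of mixed cumulants of free variables, and the evaluation of the cumulants of a Haar unitary~\cite{NS97,NS06}.

Our proof replaces all of this by one double count. Let $M$ be the generating series of the closed paths at~$o$, with non-commuting variables $x$ and $y$ recording forward and backward steps. Let $H$ be the series of those which begin with a given outgoing arc. Such a path crosses that arc as many times in one direction as in the other, and marking one crossing gives
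\[
  H+H^2=xMyM.
\]
The signed Catalan numbers are the coefficients of the inverse of $t+t^2$. Solving for~$H$ and summing over the first step therefore gives the recursion which generates the right-hand side of~\eqref{eq:formula}. The only outside fact used is the Catalan recurrence.

The quadratic equation itself is known in another form: it is the Schwinger--Dyson equation for Haar unitaries, which Collins, Guionnet and Maurel-Segala~\cite{CGM} derive from matrix integrals and relate to free cumulants through planar maps. Our contribution is to read it directly off the tree and to deduce Theorem~\ref{thm:formula} from it in a few lines.

The proofs are in Section~\ref{sec:proofs}; that of Theorem~\ref{thm:formula}, in Section~\ref{sec:formula}, can be read on its own. Section~\ref{sec:context} discusses the links with free probability and with the oriented Kesten--McKay law.

\section{Elementary proofs}\label{sec:proofs}

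\subsection{Convergence to the star moments of the tree}
The two tools in this subsection, covering maps and switchings, are standard.

\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
Fix a vertex $v$ of~$G$. Working outwards from the root, construct a digraph homomorphism $\phi\colon T_d\to G$ with $\phi(o)=v$ which maps the arcs leaving (resp.\ entering) each vertex~$u$ bijectively onto those leaving (resp.\ entering)~$\phi(u)$. Then $\phi$ is a bijection from the $d^k$ $w$-paths starting at~$o$ to those starting at~$v$, and it sends closed paths to closed paths. Hence
\[
  0\le A^w(v,v)-M_d(w)\le d^k.
\]
If this difference is positive, then $\phi(u)=v$ for some $u\ne o$ within distance~$k$ of~$o$, where distances ignore orientations. The geodesic from $o$ to~$u$ is mapped to a closed path at~$v$ in which no step undoes the preceding one. The first time this path revisits a vertex, it completes a cycle. So $v$ is within distance $k-1$ of a cycle of length at most~$k$. At most $\sum_{j\le k}j\,c_j(G)$ vertices lie on such cycles, and a ball of radius $k-1$ has at most $(2d)^k$ vertices. Summing over~$v$ gives~\eqref{eq:bound}.
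\end{proof}

To count the cycles of~$G_{d,n}$ we use the switching method, as in~\cite{McKaySub}.

\begin{lemma}[Short cycles of $G_{d,n}$]\label{lem:cycles}
For fixed $j\ge1$, $\EE c_j(G_{d,n})$ stays bounded as $n\to\infty$.
\end{lemma}

\begin{proof}
Assume that $N:=n-j-2d-2$ is positive. For $S\subseteq[n]^2$, let $\cG(S)$ be the set of simple $d$-regular digraphs on~$[n]$ in which every pair of~$S$ is an arc. Suppose that $|S|<j$ and $(a,b)\notin S$, and let $G\in\cG(S\cup\{(a,b)\})$. Choose an arc $(a',b')\notin S$ of~$G$ such that $b'$ is neither $a$ nor an out-neighbour of~$a$, and $a'$ is neither $b$ nor an in-neighbour of~$b$. There are at least $dn-j-2d(d+1)\ge dN$ choices. Replacing the arcs $(a,b),(a',b')$ by $(a,b'),(a',b)$ produces a member of~$\cG(S)$. Each member arises in at most $d^2$ ways, since in it $b'$ is an out-neighbour of~$a$ and $a'$ is an in-neighbour of~$b$. Thus
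\[
  |\cG(S\cup\{(a,b)\})|\le\frac dN\,|\cG(S)|.
\]
By iteration, $j$ given distinct pairs are all arcs of~$G_{d,n}$ with probability at most $(d/N)^j$. A cycle of length~$j$ is determined by its sequences of vertices and of types, so $2j\,\EE c_j(G_{d,n})\le(2n)^j(d/N)^j$, which is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take expectations in~\eqref{eq:bound} and apply Lemma~\ref{lem:cycles}.
\end{proof}

\subsection{The formula for \texorpdfstring{$M_d(w)$}{M(w)}}\label{sec:formula}
We work with formal power series over~$\mathbb Z$ in two non-commuting variables $x$ and~$y$. Let $X_w$ be the monomial obtained from a word~$w$ by writing $x$ for~$1$ and $y$ for~$*$. Give each $w$-path the weight~$X_w$, so that weights multiply under concatenation. The closed paths at any given vertex of~$T_d$, including the empty path, have total weight
\[
  M:=\sum_wM_d(w)\,X_w.
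\]

\begin{lemma}[Double counting along an arc]\label{lem:arc}
Let $v$ be a neighbour of~$o$, and let $H_v$ be the total weight of the non-empty closed paths at~$o$ whose first step goes to~$v$. Then
\[
  H_v+H_v^2=
  \begin{cases}
    xMyM&\text{if the arc points from $o$ to $v$},\\
    yMxM&\text{if the arc points from $v$ to $o$}.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Call a step from $o$ to~$v$ an \emph{exit}, and a step from $v$ to~$o$ a \emph{return}. Deleting the arc between $o$ and~$v$ separates these two vertices, so every closed path has as many exits as returns. The paths counted by~$H_v$ therefore have the same total weight whether we mark one exit or one return.

A marked exit is either the first step, which contributes~$H_v$, or a later step. In the latter case, cutting just before the mark gives an arbitrary ordered pair of paths counted by~$H_v$, which contributes~$H_v^2$.

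A path with a marked return consists of the first step, an arbitrary closed path at~$v$, the marked step, and an arbitrary closed path at~$o$. The total weight is $xMyM$ or $yMxM$, according to the orientation of the arc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Put $\alpha_m:=(-1)^{m-1}C_{m-1}$ and $f(z):=\sum_{m\ge1}\alpha_mz^m$. The Catalan recurrence $C_{m+1}=\sum_{i=0}^mC_iC_{m-i}$ says that $f(z)+f(z)^2=z$. So $f$ is the compositional inverse of $t+t^2$, and $f(t+t^2)=t$. As $H_v$ has no constant term, we may substitute it for~$t$ in this one-variable identity to get $H_v=f(H_v+H_v^2)$. Now $M=1+\sum_vH_v$, where $v$ ranges over the $d$ out-neighbours and the $d$ in-neighbours of~$o$. Lemma~\ref{lem:arc} thus gives
\begin{equation}\label{eq:recursion}
  M=1+\sum_{m\ge1}d\,\alpha_m\bigl[(xMyM)^m+(yMxM)^m\bigr].
\end{equation}
This equation has only one solution, since it expresses the coefficient of each word through those of shorter words.

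It remains to see that~\eqref{eq:recursion} is also satisfied by the series of the right-hand sides of~\eqref{eq:formula},
\[
  R:=\sum_wX_w\sum_{\pi\in\ANC(w)}\ \prod_{V\in\pi}\bigl(d\,\alpha_{|V|/2}\bigr).
\]
The empty word contributes~$1$. For any other pair $(w,\pi)$, the block containing the first position spells $(1{*})^m$ or $({*}1)^m$ for some $m\ge1$, and contributes the factor~$d\,\alpha_m$. Each of its $2m$ elements is followed by a possibly empty gap, running up to its next element or to the end of the word. As $\pi$ is non-crossing, every other block lies within a single gap. Conversely, the gaps may be filled independently with arbitrary words carrying arbitrary alternating non-crossing partitions. Each gap thus contributes a factor~$R$, and the two kinds of first block give $d\,\alpha_m(xRyR)^m$ and $d\,\alpha_m(yRxR)^m$. Hence $R$ solves~\eqref{eq:recursion}, and $R=M$.
\end{proof}

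\begin{example}
Take $w=1{*}1{*}$ and an out-neighbour $v$ of~$o$. The coefficient of $xyxy$ is $M_d(1{*})+M_d({*}1)=2d$ in $xMyM$, and it is~$1$ in~$H_v^2$. So it is $2d-1$ in~$H_v$, and $M_d(w)=2d^2-d$. In~\eqref{eq:formula}, the two non-crossing pairings of~$[4]$ give $d^2$ each and the one-block partition gives~$-d$.
\end{example}

\section{Free cumulants and the oriented Kesten--McKay law}\label{sec:context}

\subsection{Free cumulants}
Nothing in this section is needed for the proofs above. Let $\varphi$ be the linear form on the group algebra of the free group which extracts the coefficient of the identity. Under~$\varphi$ the generators are free Haar unitaries, and the numbers $M_d(w)$ are the star moments of $e_1+\cdots+e_d$. The free cumulants~$\kappa_\ell$ are defined recursively by
\begin{equation}\label{eq:cumulants}
  \varphi(g_1\cdots g_k)=\sum_{\pi}\ \prod_{\{i_1<\cdots<i_\ell\}\in\pi}\kappa_\ell(g_{i_1},\ldots,g_{i_\ell}),
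\end{equation}
where $\pi$ ranges over the non-crossing partitions of~$[k]$. The free-probability proof of Theorem~\ref{thm:formula} takes as input their values on the letters $g\in\{e_1^{\pm1},\ldots,e_d^{\pm1}\}$:
\begin{equation}\label{eq:haar}
  \kappa_{2m}(g,g^{-1},\ldots,g,g^{-1})=\alpha_m,
  \quad\text{and all other cumulants of letters vanish.}
\end{equation}
The textbook derivation of~\eqref{eq:haar} combines the characterization of freeness by cumulants with a computation for one Haar unitary, which uses the formula for cumulants with products as arguments; see \cite{KS} and \cite[Lecture~11 and Proposition~15.1]{NS06}.

The argument of Section~\ref{sec:formula} proves~\eqref{eq:haar} as well. Give each of the $2d$ letters~$g$ its own variable~$x_g$, and let the step from $v$ to~$vg$ have weight~$x_g$. The same double count gives
\begin{equation}\label{eq:letters}
  H_g+H_g^2=x_gMx_{g^{-1}}M,
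  \qquad\text{whence}\qquad
  M=1+\sum_g\sum_{m\ge1}\alpha_m\bigl(x_gMx_{g^{-1}}M\bigr)^m.
\end{equation}
The decomposition along the first block then shows that the values~\eqref{eq:haar} satisfy~\eqref{eq:cumulants} for every sequence of letters. These relations determine the cumulants of the letters.

We can now be precise about earlier appearances of the ingredients. Coefficient by coefficient, the first identity in~\eqref{eq:letters} says that, for every word~$q$ in the letters,
\[
  \varphi(gq)+\sum_{q=q_1gq_2}\varphi(gq_1)\,\varphi(gq_2)
  =\sum_{q=q_1g^{-1}q_2}\varphi(q_1)\,\varphi(q_2).
\]
This is the Schwinger--Dyson equation \cite[equation~(12)]{CGM} with zero potential, obtained there by a change of variables in unitary integrals and a passage to large dimension. Since $f(z)=(\sqrt{1+4z}-1)/2$, equation~\eqref{eq:recursion} is a non-commutative version of the classical square-root equations for Green functions on trees~\cite{Aomoto,Woess}; see \cite[Section~6.1]{GK} for a derivation of those from the $R$-transform. Nowak and Tarnowski~\cite{NT} also extract the numbers~$\alpha_m$ from a quadratic equation, which they reach through the transforms of free probability. Finally, the decomposition along the first block is the usual way of turning~\eqref{eq:cumulants} into a functional equation \cite[Lectures~10 and~16]{NS06}.

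\subsection{The oriented Kesten--McKay law}
One motivation for~\cite{DS} was the conjecture~\cite{BC} that, for fixed $d\ge2$, the empirical eigenvalue distribution of~$A_{d,n}$ converges to the law with density
\[
  \frac{d^2(d-1)}{\pi\,(d^2-|z|^2)^2}\qquad\text{on the disc }|z|<\sqrt d.
\]
Star moments identify the limiting singular value distribution of $A_{d,n}-z$ for each $z\in\mathbb C$. To pass to eigenvalues one also needs lower bounds on the smallest singular values, which Theorem~\ref{thm:uniform} does not supply. A recent preprint of He and Huang~\cite{HH} obtains such bounds and deduces the conjecture.

\begin{thebibliography}{99}

\bibitem{Aomoto}
K.~Aomoto, \emph{Point spectrum on a quasi homogeneous tree}, Pacific J. Math. \textbf{147} (1991), 231--242.

\bibitem{BC}
C.~Bordenave and D.~Chafa\"{\i}, \emph{Around the circular law}, Probab. Surv. \textbf{9} (2012), 1--89.

\bibitem{CGM}
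B.~Collins, A.~Guionnet, and E.~Maurel-Segala, \emph{Asymptotics of unitary and orthogonal matrix integrals}, Adv. Math. \textbf{222} (2009), 172--215. Numbering as in arXiv:math/0608193.

\bibitem{DS}
B.~Dadoun and P.~Oliveira Santos, \emph{A combinatorial view on star moments of regular directed graphs and trees}, arXiv:2309.02225 (2023).

\bibitem{GK}
J.~Garza-Vargas and A.~Kulkarni, \emph{Spectra of infinite graphs via freeness with amalgamation}, arXiv:1912.10137 (2019).

\bibitem{HH}
Y.~He and J.~Huang, \emph{The oriented Kesten--McKay law for random regular digraphs}, arXiv:2609.05297 (2026).

\bibitem{Kesten}
H.~Kesten, \emph{Symmetric random walks on groups}, Trans. Amer. Math. Soc. \textbf{92} (1959), 336--354.

\bibitem{KS}
B.~Krawczyk and R.~Speicher, \emph{Combinatorics of free cumulants}, J. Combin. Theory Ser.~A \textbf{90} (2000), 267--292.

\bibitem{McKay}
B.~D. McKay, \emph{The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl. \textbf{40} (1981), 203--216.

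\bibitem{McKaySub}
B.~D. McKay, \emph{Subgraphs of random graphs with specified degrees}, Congr. Numer. \textbf{33} (1981), 213--223.

\bibitem{NS97}
A.~Nica and R.~Speicher, \emph{$R$-diagonal pairs---a common approach to Haar unitaries and circular elements}, Fields Inst. Commun., vol.~12, Amer. Math. Soc., 1997, pp.~149--188.

\bibitem{NS06}
A.~Nica and R.~Speicher, \emph{Lectures on the combinatorics of free probability}, London Math. Soc. Lecture Note Ser., vol.~335, Cambridge University Press, 2006.

\bibitem{NT}
M.~A. Nowak and W.~Tarnowski, \emph{Complete diagrammatics of the single ring theorem}, arXiv:1704.07719 (2017).

\bibitem{Wigner}
E.~P. Wigner, \emph{On the distribution of the roots of certain symmetric matrices}, Ann. of Math. (2) \textbf{67} (1958), 325--327.

\bibitem{Woess}
W.~Woess, \emph{Random walks on infinite graphs and groups}, Cambridge Tracts in Math., vol.~138, Cambridge University Press, 2000.

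\end{thebibliography}

\end{document}
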